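# On Hölder extensions of solution mappings in parametric equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Hölder estimates for parametric equilibrium problems usually presuppose that solutions exist. We drop this assumption for quasi-monotone, Hölder strongly pseudo-monotone problems in metric spaces with Hölder continuous data and compact constraint sets. The partially defined solution mapping is shown to extend to a feasible, single-valued, Hölder continuous mapping on all parameters. The exponent for perturbations of the bifunction is preserved. The exponent for perturbations of the constraints is multiplied by an explicit factor, which is optimal for Lipschitz constraint mappings, even among multi-valued extensions.

**Keywords** Equilibrium problem · Hölder continuity · extension · selection · tournament

## 1 Introduction

The Hölder stability of equilibrium problems (Blum and Oettli (1994)) in metric spaces was studied by Anh and Khanh (2006, 2007) and by Anh, Kruger and Thao (2014). In the last paper, the constraint set depends on a parameter $\lambda$ and the bifunction on a parameter $\mu$. The solutions are proved to be Hölder calm with exponents
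$$\alpha\gamma\ \text{ in }\lambda,\qquad \delta_1/(\beta-\theta)\ \text{ in }\mu,\qquad\text{where }\gamma=\delta_2/\beta. \tag{1}$$
Here $\beta$ is the order of strong monotonicity, and the other numbers describe the regularity of the data. One case covered there is that of a quasi-monotone and Hölder strongly pseudo-monotone bifunction.

Solvability near the reference parameter is a standing assumption in that paper. It can fail even on a three-point set, where the comparisons may form a cycle. We therefore ask whether a feasible point can be chosen for *every* parameter so that the choice is Hölder continuous and equals the solution whenever there is one. Standard extension theorems do not apply, because the chosen point must lie in a moving nonconvex set.

We answer this question for quasi-monotone, Hölder strongly pseudo-monotone bifunctions, assuming Hölder continuous data, compact constraint sets and $\gamma\le1$. Such a choice exists, with exponents
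$$\alpha\gamma^2\ \text{ in }\lambda,\qquad \delta_1/(\beta-\theta)\ \text{ in }\mu.$$
Thus only one of the exponents in (1) is affected. For $\alpha=1$ and $\delta_2\le1$, the second exponent is optimal, and so is the first when $\gamma<1$. Without quasi-monotonicity there may be no continuous extension at all.

The closest earlier work concerns weak selections, that is, rules choosing one point from every pair. On a connected space a continuous weak selection comes from a linear order (Michael (1951)), so our question belongs to disconnected decision spaces. Van Mill and Wattel (1981) proved that a compact Hausdorff space with a continuous weak selection is orderable. Hrušák and Martínez-Ruiz (2009) obtained continuous selections for all finite subsets of a separable space with a continuous weak selection. Related extension problems are discussed in Gutev (2023), and kings of continuous tournaments in Nagao and Shakhmatov (2012).

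These results are qualitative. We know of no earlier extension theorem with Hölder estimates, or with a varying weak selection. Orders compatible with a metric were studied by Nekvinda and Zindulka (2012), but they cannot answer our question: the minimum in a fixed order disagrees with the solution on some pair in every cycle.

Section 2 translates the problem into the language of tournaments. The extension theorem is proved in Section 3, and its exponents are examined in Section 4.

Below, $X,\Lambda,M$ are metric spaces, $H$ is the Hausdorff distance and $\mathbb B(x,r)$ is a closed ball. For sets $P,Q$, we write $d(P,Q)$ for the infimum of the distances between their points.

## 2 Preliminaries

Given $K:\Lambda\rightrightarrows X$ and $f:X\times X\times M\to\mathbb R$, let $S(\lambda,\mu)$ be the possibly empty solution set of

$(EP)_{\lambda,\mu}$ find $\bar x\in K(\lambda)$ with $f(\bar x,y,\mu)\ge0$ for every $y\in K(\lambda)$.

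**Definition 2.1** An *extension* of $S$ is a mapping $\widehat S$ such that $\emptyset\ne\widehat S(\lambda,\mu)\subseteq K(\lambda)$ for all $(\lambda,\mu)$, and $\widehat S(\lambda,\mu)=S(\lambda,\mu)$ whenever $S(\lambda,\mu)\neq\emptyset$.

We keep the labels of Anh et al. (2014) for the following properties of $g:X\times X\to\mathbb R$. They are required for all $x\ne y$, with constants $h,\beta>0$.

$(M_1)$ $g(x,y)+g(y,x)\le-hd^\beta(x,y)$ (Hölder strong monotonicity);

$(M_3)$ $g(x,y)\ge0\Rightarrow g(y,x)\le-hd^\beta(x,y)$ (Hölder strong pseudo-monotonicity);

$(M_4)$ $g(x,y)<0\Rightarrow g(y,x)\ge0$ (quasi-monotonicity).

A *tournament* on $X$ is an irreflexive relation $\to$, read "beats", such that exactly one of $x\to y$ and $y\to x$ holds for $x\ne y$. We write $x\succeq y$ if $x\to y$ or $x=y$. For sets, $P\to Q$ means that $p\to q$ for all $p\in P$ and $q\in Q$.

**Definition 2.2** Let $\kappa>0$ and $0<\gamma\le1$. A *$(\kappa.\gamma)$-tournament* is a tournament satisfying
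$$x\to y\to z\ \Longrightarrow\ d(x,y)\le\kappa d^\gamma(x,z). \tag{2}$$
For two tournaments $T,T'$, let $\Delta(T,T')$ be the supremum of $d(x,y)$ over the pairs which they orient differently, with $\Delta(T,T)=0$.

Put $\omega(t)=t+\kappa t^\gamma$. By (2) and the triangle inequality,
$$x\succeq y\succeq z\ \Longrightarrow\ \max\{d(x,y),d(y,z)\}\le\omega(d(x,z)). \tag{3}$$

**Definition 2.3** Let $E\subseteq X$ and $D\geq 0$. A point $x\in E$ is

(i) a *winner* of $E$ if $x\succeq y$ for all $y\in E$;

(ii) a *$D$-winner* of $E$ if $x\to y$ for all $y\in E$ with $d(x,y)>D$;

(iii) a *king* of $E$ if for each $y\in E$ there is $u\in E$ with $x\succeq u\succeq y$.

Two $D$-winners of the same set are at distance at most $D$. We shall use Landau's (1953) observation in the following form.

(K) If $E$ is finite and $z\in E$, then $E$ has a king $x$ such that $x\succeq y$ for every $y\in E$ with $z\succeq y$.

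Indeed, choose $x\in E$ so that $\{y\in E:x\succeq y\}$ contains $\{y\in E:z\succeq y\}$ and is maximal. A point not reached from $x$ in two steps would have a strictly larger such set.

**Proposition 2.1** *Let $0<\delta_2\le\beta$ and $\gamma=\delta_2/\beta$.*

(i) *Suppose that $g$ satisfies $(M_3)$, $(M_4)$ and $|g(x,y)-g(x,z)|\le n_2d^{\delta_2}(y,z)$ for all $x,y,z$. For $x\ne y$, put $x\to y$ if $g(x,y)\ge0$. This is a $(\kappa.\gamma)$-tournament with $\kappa=(n_2/h)^{1/\beta}$, and every solution of the equilibrium problem on a set $E$ is the winner of $E$.*

(ii) *Conversely, let $\operatorname{diam}X\le1$, $\delta_2\le1$, and let a $(\kappa.\gamma)$-tournament be given. Put $g(x,y)=-d^\beta(x,y)$ if $y\to x$, and $g(x,y)=0$ otherwise. Then $g$ satisfies $(M_1)$ and the assumptions of* (i) *with $h=1$ and $n_2=\max\{1,\beta,\kappa^\beta\}$. Its solutions are exactly the winners.*

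*Proof.* (i) Each pair receives at least one orientation by $(M_4)$ and at most one by $(M_3)$. If $x\to y\to z$, then
$$hd^\beta(x,y)\le g(y,z)-g(y,x)\le n_2d^{\delta_2}(x,z).$$

(ii) Only the Hölder estimate needs checking. If both $y$ and $z$ beat $x$, then
$$|g(x,y)-g(x,z)|\le\max\{1,\beta\}\,d^{\min\{1,\beta\}}(y,z).$$
If $y\to x\to z$, then (2) gives $d^\beta(x,y)\le\kappa^\beta d^{\delta_2}(y,z)$. The remaining cases are symmetric or immediate. $\square$

In the rest of this section, $X$ is finite and carries a $(\kappa.\gamma)$-tournament. For $t>0$ put
$$R=R(t)=\omega(t),\qquad r=r(t)=\omega(2R).$$
Since $c^\gamma\omega(t)\le\omega(ct)\le c\,\omega(t)$ for $c\ge1$, we have
$$t\le R\le r/2,\qquad r(t)\le2\omega(\omega(t)),\qquad 2^{\gamma^2}r(t)\le r(2t)\le2r(t). \tag{4}$$

A *$t$-chain* is a finite sequence whose consecutive points are at distance at most $t$. This defines $t$-connected sets and $t$-components. The $t$-component of $x$ in $X$ is denoted by $[x]$.

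Part (iii) of the next lemma is a metric relative of the triangle lemma for comparability graphs (Gallai (1967)).

**Lemma 2.2**

(i) *If $Q$ is $t$-connected and $d(x,Q)>R$, then $x\to Q$ or $Q\to x$. If $P,Q$ are $t$-components and $d(P,Q)>R$, then $P\to Q$ or $Q\to P$.*

(ii) *If $d(x,x')\le2R$ and $d(x,y)>r$, then $x\to y$ if and only if $x'\to y$.*

(iii) *If $a\to b\to c\to a$ and $d(a,c)>r$, then $a\to[b]\to c$.*

(iv) *If $D\ge r$, $H(E,E')\le t$, and $x,x'$ are $D$-winners of $E,E'$ respectively, then $d(x,x')\le D+t$.*

*Proof.* (i) Otherwise $q\to x\to q'$ for some $q,q'\in Q$ with $d(q,q')\le t$, contrary to (3). For the second claim, apply the first to the points of $P$ and to those of $Q$.

(ii) This is immediate from (3).

(iii) Applying (3) to $b\to c\to a$ and to $c\to a\to b$ gives $d(a,b)>2R$ and $d(b,c)>2R$. Hence $a\to b'\to c$ whenever $d(b,b')\le t$, by (3) again. Continue along $t$-chains.

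(iv) Suppose that $d(x,x')>D+t$ and, say, $x\to x'$. Take $\tilde x\in E'$ within $t$ of $x$. Then $d(\tilde x,x')>D$, and $\tilde x\to x'$ by (ii). This is impossible. $\square$

A *$t$-cluster* is a nonempty union of $t$-components, any two of which are at distance at most $2R$. This notion does not depend on which $(\kappa.\gamma)$-tournament is considered.

**Lemma 2.3** *Let $A$ be a $t$-cluster.*

(i) *Every cycle $a\to b\to c\to a$ in $A$ has diameter at most $12r$. In particular, a king of a subset of $A$ is a $12r$-winner of that subset.*

(ii) *If $a\succeq b\succeq c\succeq e\succeq a$ in $A$, then $\operatorname{diam}\{a,b,c,e\}\le24r$.*

*Proof.* (i) Consider a cycle in $A$ with $d(a,b)>r$ and $d(a,c)>r$. Lemma 2.2(iii) gives $[c]\to a\to[b]$. By (3),
$$d(a,b_1)\le r\quad\text{whenever }b_1\in[b],\ c_1\in[c],\ d(b_1,c_1)\le2R. \tag{5}$$
Such $b_1,c_1$ exist because $A$ is a cluster.

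Suppose a cycle has diameter greater than $12r$. One of its vertices, say $a$, is farther than $6r$ from both others. By (5), $[b]$ also has a point within $r$ of $a$. So it contains points $b',b''$ with
$$r<d(a,b')\le2r,\qquad 4r<d(a,b'')\le5r.$$
By Lemma 2.2(iii), each of them forms a cycle with $c$ and $a$, and each is farther than $r$ from both. Fix $c_2\in[c]$ with $d(c_2,[a])\le2R$. Applying (5) at the vertices $b'$ and $b''$ puts both in $\mathbb B(c_2,r)$. This contradicts $d(b',b'')>2r$.

If a king $x$ is beaten by a point $y$ of the subset, then $x$ and $y$ lie on a three-point cycle. This gives the second claim.

(ii) If two of the points coincide, (i) suffices. Otherwise each diagonal lies on a three-point cycle, so both diagonals have length at most $12r$. Moreover, one of $b,e$ is within $12r$ of both $a$ and $c$. $\square$

Finally, we need the following theorem of Chvátal and Lovász (1974).

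(CL) Every finite loopless digraph has a set of pairwise nonadjacent vertices from which each vertex can be reached by a directed path of length at most two.

## 3 The Hölder extension of the mapping of solutions

The next theorem is our main result. It makes no assumption on solvability.

**Theorem 3.1** *Suppose that the data of $(EP)_{\lambda,\mu}$ satisfy the following conditions, where $\theta\ge0$ and the other constants are positive.*

(i) *$|f(x,y,\mu)-f(x,y,\mu')|\le n_1d^{\delta_1}(\mu,\mu')d^\theta(x,y)$ for all $\mu,\mu'$ and $x\ne y$.*

(ii) *$|f(x,y,\mu)-f(x,z,\mu)|\le n_2d^{\delta_2}(y,z)$ for all $x,y,z,\mu$.*

(iii) *Each $f(\cdot,\cdot,\mu)$ satisfies $(M_3)$ and $(M_4)$ with the same $h$ and $\beta$, where $\beta>\theta$ and $\beta\ge\delta_2$.*

(iv) *$K$ has nonempty compact values, and $H(K(\lambda),K(\lambda'))\le ld^\alpha(\lambda,\lambda')$ for all $\lambda,\lambda'$.*

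*Then $S$ has a single-valued extension $s$, and there are constants $k_1,k_2$ such that*
$$d\big(s(\lambda,\mu),s(\lambda',\mu')\big)\le k_1d^{\alpha(\delta_2/\beta)^2}(\lambda,\lambda')+k_2d^{\delta_1/(\beta-\theta)}(\mu,\mu') \tag{6}$$
*whenever $d(\lambda,\lambda')\le1$. The numbers $k_1,k_2$ depend only on the constants in* (i)–(iv).

We derive it from a statement about tournaments. From now on, $C$ denotes constants depending only on $\gamma$.

**Theorem 3.2** *Let $X$ be a metric space, $\kappa>0$ and $0<\gamma\le1$. To each nonempty compact $K\subseteq X$ and each $(\kappa.\gamma)$-tournament $T$ on $X$ one can assign a point $s(K,T)\in K$, equal to the winner of $K$ if there is one, so that*
$$d\big(s(K,T),s(K',T')\big)\le C\Big(\omega\big(\omega(H(K,K'))\big)+\Delta(T,T')\Big). \tag{7}$$

*Proof of Theorem 3.1.* Let $T_\mu$ be the tournament given by Proposition 2.1(i). If $x\to y$ in $T_\mu$ and $y\to x$ in $T_{\mu'}$, then
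$$hd^\beta(x,y)\le f(y,x,\mu')-f(y,x,\mu)\le n_1d^{\delta_1}(\mu,\mu')d^\theta(x,y).$$
Hence
$$\Delta(T_\mu,T_{\mu'})\le(n_1/h)^{1/(\beta-\theta)}d^{\delta_1/(\beta-\theta)}(\mu,\mu').$$
On $[0,l]$, the function $\omega(\omega(t))$ is bounded by a multiple of $t^{\gamma^2}$. So $s(\lambda,\mu)=s(K(\lambda),T_\mu)$ has the required properties. $\square$

To prove Theorem 3.2, we group the pairs $(K,T)$ into classes at every scale. If a class contains a solvable problem, we locate an approximate choice for each of its members, and we show that these choices agree across scales. Below the last such scale, we freeze the tournament and refine the choice.

Until the last step of the proof, $X$ is finite and all tournaments are $(\kappa.\gamma)$-tournaments. For $j\in\mathbb Z$ put $t_j=2^{-j}$, $R_j=R(t_j)$ and $r_j=r(t_j)$. We begin with the refinement.

**Lemma 3.3** *Fix a tournament and a $t_j$-cluster $A$. One can choose $\sigma(E)\in E$ for all nonempty $E\subseteq A$ so that*

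(i) *$d(\sigma(E),x)\le Cr_j$ for every $12r_j$-winner $x$ of $E$;*

(ii) *$d(\sigma(E),\sigma(E'))\le Cr_i$ whenever $i\ge j$ and $H(E,E')\le t_i$.*

*Proof.* We define decreasing $t_i$-clusters $A_i$ meeting $E$, starting from $A_j=A$. For $i>j$, form a digraph whose vertices are the $t_i$-components that lie in $A_{i-1}$ and meet $E$. Draw an arc from $P$ to $Q$ if $d(P,Q)>2R_i$ and $P\to Q$.

Choose a set of vertices as in (CL), making one fixed choice for each such digraph, and let $A_i$ be its union. By Lemma 2.2(i), $A_i$ is a $t_i$-cluster. By induction, $A_i$ depends on $E$ only through the family of $t_i$-components meeting $E$.

Let $u_i$ be a king of $E\cap A_i$. By (CL), there are $y\in E\cap A_i$ and $y'\in E\cap A_{i-1}$ with $y\succeq y'\succeq u_{i-1}$. By (K), some king $u$ of $E\cap A_i$ satisfies $u\succeq y$. Either $d(u_{i-1},u)\le12r_{i-1}$, or
$$u_{i-1}\to u\succeq y\succeq y'\succeq u_{i-1}.$$
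In both cases Lemma 2.3 gives $d(u_{i-1},u)\le24r_{i-1}$. Also $d(u,u_i)\le12r_i$, so $d(u_{i-1},u_i)\le36r_{i-1}$.

Thus $u_i$ is eventually constant. Call its final value $\sigma(E)$. By (4), $d(\sigma(E),u_i)\le Cr_i$ for all $i\ge j$, and the case $i=j$ gives (i).

If $H(E,E')\le t_i$, the two sets have the same $A_i$, and $H(E\cap A_i,E'\cap A_i)\le t_i$. By Lemma 2.2(iv), the kings of these two sets are within $13r_i$ of each other. This gives (ii). $\square$

Two pairs $(K,T)$ and $(K',T')$ belong to the same *$j$-class* if $K$ and $K'$ meet the same $t_j$-components and $\Delta(T,T')\le r_j$. This is an equivalence relation, and the classes shrink as $j$ increases.

Fix a class and omit the index $j$. Let $\mathcal F$ be the family of components met by its sets, $U$ their union, and $\mathcal N$ the family of its tournaments. All members of $\mathcal N$ agree on pairs at distance greater than $r$. In particular, they have the same $12r$-winners. For $T\in\mathcal N$ put
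$$W^T=\{w\in U:\text{no }Q\in\mathcal F\text{ satisfies }Q\to w\text{ in }T\},\qquad W=\bigcup_{T\in\mathcal N}W^T.$$
So $w\in W^T$ means that each $Q\in\mathcal F$ contains a point $q$ with $w\succeq q$. Hence $W$ is exactly the set of winners of pairs in the class, and it shrinks when we pass to a finer class.

A class is *live* if $W\ne\emptyset$. A live class is *narrow* if $\operatorname{diam}W\le8r$, and *wide* otherwise.

**Lemma 3.4** *Let $w\in W^T$, $y\in U$, $y\to w$ and $d(y,w)>r$. Then*

(i) *$d(w,[y])\le R$;*

(ii) *either $y\in W^T$, or some $Z\in\mathcal F$ satisfies $Z\to y$ in $T$ and $Z\subseteq\mathbb B(w,r)$.*

*Proof.* We work in $T$. Since $y\to w\succeq q$ for some $q\in[y]$, Lemma 2.2(i) gives (i).

If $y\notin W^T$, take $Z\in\mathcal F$ with $Z\to y$ and $z_0\in Z$ with $w\succeq z_0$. Then $w\to z_0\to y\to w$, so $w\to Z$ by Lemma 2.2(iii). Suppose that $d(z,w)>r$ for some $z\in Z$. The same lemma, applied to $z\to y\to w\to z$, gives $[y]\to w$. This contradicts $w\in W^T$. $\square$

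**Lemma 3.5** *If the class is narrow and $w\in W$, then some $Z\in\mathcal F$ lies in $\mathbb B(w,9r)$.*

*Proof.* Work in a tournament $T$ with $w\in W^T$. If the claim fails, form a set $E$ by taking from each member of $\mathcal F$ a point farther than $9r$ from $w$. No point of $E$ lies in $W$, so Lemma 3.4(ii) forces $w\to E$.

Follow a $t$-chain from $w$ towards $E\cap[w]$, stopping at the first point $p$ with $d(w,p)>8r$. This part of the chain stays farther than $r-t\ge R$ from $E$. Hence $p\to E$ by Lemma 2.2(i), and so $p\in W^T$. This contradicts narrowness. $\square$

**Lemma 3.6** *If the class is wide, there are $T\in\mathcal N$ and a $t$-cluster $A\subseteq U$ with the following property. For each set $K$ of the class there is $\xi\in K\cap A$ such that, in $T$,*

(i) *$d(\xi,W)\le3r$;*

(ii) *for each $k\in K\cap A$ there is $u\in A$ with $\xi\succeq u\succeq k$;*

(iii) *if $y\in U$, $y\to\xi$ and $d(y,\xi)>7r$, then $y\in A$;*

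(iv) *$\xi$ is a $12r$-winner of $K$.*

*Proof. Step 1. Some $W^T$ contains a $t$-connected set of diameter greater than $4r$.*

Take $w,w'\in W$ with $d(w,w')>8r$ and $w\to w'$. Fix $T$ with $w'\in W^T$, and work in $T$ from now on. By Lemma 3.4(i), $[w]$ comes within $R$ of $w'$. So there is a $t$-chain $\Gamma_0\subseteq\mathbb B(w,5r)$ from $w$ to a point outside $\mathbb B(w,4r)$. Since $d(w',\Gamma_0)>3r$, Lemma 2.2(i) gives $\Gamma_0\to w'$.

Suppose that $y\in\Gamma_0\setminus W^T$. Lemma 3.4(ii) gives a member $Z'\subseteq\mathbb B(w',r)$ of $\mathcal F$ with $Z'\to y$. Since $d(Z',\Gamma_0)>2r$, we get $Z'\to w$, first in $T$ and then in every member of $\mathcal N$. This contradicts $w\in W$. Hence $\Gamma_0\subseteq W^T$.

Let $\Gamma$ be the maximal $t$-connected subset of $W^T$ containing $\Gamma_0$, and let $P\in\mathcal F$ contain $\Gamma$.

*Step 2. If $p\in\Gamma$, $y\in U$, $y\to p$ and $d(y,p)>3r$, then $y\in W^T$.*

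Otherwise some $Z'\in\mathcal F$ satisfies $Z'\to y$ and $Z'\subseteq\mathbb B(p,r)$. Each $v\in\Gamma$ with $d(v,p)>2r$ beats some $z_v\in Z'$, and $d(v,z_v)>r$.

If $d(y,v)\le R$ for some $v\in\Gamma$, then $d(v,p)>2r$, and $v\to z_v\to y$ contradicts (3). So $d(y,\Gamma)>R$, and $y\to\Gamma$. By Step 1 there is $v\in\Gamma$ with $d(v,p)>2r$. Lemma 2.2(iii), applied to $z_v\to y\to v\to z_v$, gives $[y]\to v$. This contradicts $v\in W^T$.

*Step 3. Construction of $A$ and $\xi$.*

There is $Z\in\mathcal F$ such that each $z\in Z$ admits points $p\in\Gamma$ and $p^*\in P$ with
$$d(p,p^*)\le t,\qquad d(p,Z)\le R,\qquad z\succeq p^*. \tag{8}$$
If $\Gamma=P$, take $Z=P$ and $p=p^*=z$. Otherwise take $p\in\Gamma$ and $p^*\in P\setminus\Gamma$ with $d(p,p^*)\le t$. By maximality $p^*\notin W^T$, so some $Z\in\mathcal F$ satisfies $Z\to p^*$. Then $p\succeq z_0\to p^*$ for some $z_0\in Z$, and (3) gives $d(p,z_0)\le R$.

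Let $A$ be the union of $Z$ and all $Q\in\mathcal F$ that meet $W^T$ and satisfy $d(Q,Z)\le2R$. By Lemma 2.2(i), two components meeting $W^T$ are at distance at most $R$. So $A$ is a cluster, and it contains $P$.

Given $K$, take $z\in K\cap Z$ and $p,p^*$ as in (8). By (K), the set $(K\cap A)\cup\{p^*\}$ has a king $\xi$ with $\xi\succeq z$ and $\xi\succeq p^*$. If $\xi=p^*$, then $\xi=z$. So in every case $\xi\in K\cap A$, and (ii) holds.

*Step 4. The remaining properties.*

Step 2, Lemma 3.4(i) and (8) give
$$y\in U,\quad y\to p,\quad d(y,p)>3r\ \Longrightarrow\ y\in W^T\text{ and }[y]\subseteq A. \tag{9}$$
If $d(\xi,p)>3r$, then $\xi\to p$ by Lemma 2.2(ii), so $\xi\in W^T$. This proves (i).

Now let $y$ be as in (iii). Suppose first that $d(y,p)\le3r$. Then $d(\xi,p)>4r$, so $\xi\to p$ and $\xi\in W^T$. By Lemma 3.4(i), some $y'\in[y]$ is within $R$ of $\xi$. It satisfies $d(y',p)>3r$, and $y'\to p$ by Lemma 2.2(ii). So $y\in A$ by (9).

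Suppose next that $d(y,p)>3r$. By (9), it suffices to exclude $p\to y$. In that case $p^*\to y$ as well, and $y\to\xi\to p^*\to y$ is a cycle with $d(y,p^*)>r$. Hence $y\to[\xi]\to p^*$. Take $q\in[\xi]$ with $p\succeq q$. From $p\succeq q\to p^*$ we get $d(p,q)\le R$. Then $p\to y\to q$ gives $d(p,y)\le r$, a contradiction. This proves (iii).

Finally, (iv) follows from (ii), (iii) and Lemma 2.3(i). $\square$

We now attach to each live class a tournament and a cluster $A$, and to each of its sets $K$ a *leader* $\xi\in K\cap A$. For a wide class we use Lemma 3.6. For a narrow class we fix any $T\in\mathcal N$, take $A=Z$ from Lemma 3.5, and let $\xi$ be a king of $K\cap Z$. In both cases
$$\xi\text{ is a }12r\text{-winner of }K\cap A,\qquad d(\xi,W)\le9r. \tag{10}$$
In a narrow class we also have $W\subseteq\mathbb B(\xi,17r)$.

**Lemma 3.7** *Let $i\le j$, and suppose the $j$-class of $(K,T_0)$ is live. Then the leaders $\xi_i,\xi_j$ of $K$ in the $i$-class and the $j$-class of this pair satisfy $d(\xi_i,\xi_j)\le42r_i$.*

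*Proof.* Subscripts indicate the class. Recall that $W_j\subseteq W_i$, $U_j\subseteq U_i$ and $\mathcal N_j\subseteq\mathcal N_i$.

If the $i$-class is narrow, the distance is at most $17r_i+9r_j$. If both classes are wide, both leaders are $12r_i$-winners of $K$ in $T_0$, so the distance is at most $12r_i$.

It remains to treat a wide $i$-class and a narrow $j$-class. It suffices to prove that $d(\xi_i,W_j)\le25r_i$. Suppose not. Let $T$ and $A$ be attached to the $i$-class. Choose $T'\in\mathcal N_j$ with $V=W_j^{T'}\ne\emptyset$, and work in $T'$.

Every $w\in V$ beats $\xi_i$. Otherwise Lemma 3.4(ii), at level $j$, gives a member of $\mathcal F_j$ which lies in $\mathbb B(w,r_j)$ and beats $\xi_i$. It meets $K$, contrary to Lemma 3.6(iv).

Lemma 3.6(iv) now shows that $V\cap K=\emptyset$. Every member of $\mathcal F_j$ meets $K$, so there are $p\in V$ and $p^*\in U_j\setminus V$ with $d(p,p^*)\le t_j$. Take $Q\in\mathcal F_j$ with $Q\to p^*$, and $q\in Q$ with $p\succeq q$. By (3), $d(p,q)\le R_j$.

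Both $p^*$ and $q$ are farther than $24r_i$ from $\xi_i$, and both beat it by Lemma 2.2(ii). These two arcs therefore belong to $T$ as well. Lemma 3.6(iii) gives $p^*\in A$ and $Q\subseteq A$. Pick $k\in K\cap Q$.

If $d(k,\xi_i)>12r_i$, then $\xi_i\to k\to p^*\to\xi_i$ is a cycle of $T'$ in $A$. This contradicts Lemma 2.3(i).

If $d(k,\xi_i)\le12r_i$, then $d(k,p^*)>r_i$, so $k\to p^*$ also in $T$. Lemma 3.6(ii) gives $u\in A$ with
$$\xi_i\succeq u\succeq k\to p^*\to\xi_i\quad\text{in }T.$$
This contradicts Lemma 2.3(ii). $\square$

*Proof of Theorem 3.2. Step 1. Definition of $s$ for finite $X$.*

Choose $J$ so that $9r_J$ is smaller than every nonzero distance in $X$. Then each $J$-class consists of one pair. If $t_j\ge\operatorname{diam}X$, there is only one $j$-class, and it is live.

Let $j(K,T)$ be the largest $j\le J$ for which the $j$-class of $(K,T)$ is live. Let $A$ be the cluster attached to that class. Let $\sigma$ be given by Lemma 3.3 for $A$ and the tournament *attached to the class*, with one choice of $\sigma$ for each class. Put
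$$s(K,T)=\sigma(K\cap A).$$
If $K$ has a winner $w$ in $T$, then $j(K,T)=J$ and $W=\{w\}$. Lemma 3.5 gives $A=\{w\}$, so $s(K,T)=w$.

*Step 2. The estimate for finite $X$.*

Given two distinct pairs, let $i$ be the largest integer with $H(K,K')\le t_i$ and $\Delta(T,T')\le r_i$. They lie in the same $i$-class, so $i<J$. By (4) and the maximality of $i$,
$$r_i\le4\omega\big(\omega(H(K,K'))\big)+2\Delta(T,T').$$
It is therefore enough to bound the distance in (7) by $Cr_i$.

Suppose the common $i$-class is live. Then $j(K,T)\ge i$. By (10), Lemma 3.3(i) and Lemma 3.7, $s(K,T)$ is within $Cr_i$ of the leader of $K$ in the $i$-class. The same holds for $(K',T')$. By (10) and Lemma 2.2(iv), these two leaders are within $13r_i$ of each other.

Suppose the common $i$-class is not live. Then the two pairs have the same last live class, at some level $j<i$, and hence the same $A$ and $\sigma$. Since $A$ is a union of $t_j$-components, $H(K\cap A,K'\cap A)\le t_i$. Lemma 3.3(ii) gives the bound.

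*Step 3. Arbitrary $X$.*

For each nonempty finite $Y\subseteq X$, let $s_Y$ be the mapping just constructed. Take an ultrafilter on the family of these sets which contains $\{Y:Y\supseteq Y_0\}$ for every finite $Y_0$. For finite $K$, define $s(K,T)$ as the limit of $s_Y(K,T|_Y)$ in the finite set $K$. Both (7) and the choice of winners are preserved.

For compact $K$, take finite sets $K_n\subseteq K$ with $H(K_n,K)\to0$. By (7), the points $s(K_n,T)$ converge to a point $s(K,T)\in K$ which does not depend on the sequence, and (7) passes to the limit. If $K$ has a winner, include it in every $K_n$. $\square$

The next example shows that $(M_4)$ cannot be removed from Theorem 3.1, even if $(M_3)$ is strengthened to $(M_1)$. This contrasts with the estimate (1), for which $(M_1)$ is a sufficient monotonicity assumption.

**Example 3.1** Let $X$ be the closed unit disc in $\mathbb C=\mathbb R^2$ and $f(x,y)=\langle x,y-x\rangle$. This function is Lipschitz in $y$ and satisfies $(M_1)$ with $h=1$, $\beta=2$. For $\lambda\in[0,\pi]$ put
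$$K(\lambda)=\{u(\lambda),v(\lambda)\},\qquad u(\lambda)=\tfrac12(1-e^{i\lambda}),\quad v(\lambda)=\tfrac12(1+e^{i\lambda}).$$
Then $S(0)=\{u(0)\}$ and $S(\pi)=\{v(\pi)\}$. The points $u(\lambda)$ and $v(\lambda)$ stay at distance $1$. For an extension $\widehat S$ continuous with respect to $H$, the set $\{\lambda:u(\lambda)\in\widehat S(\lambda)\}$ would therefore be open and closed. It would contain $0$ but not $\pi$. So no continuous extension exists.

Theorem 3.2 also applies to the extension problem for weak selections.

**Corollary 3.8** *Let $X$ be a metric space and $0<\gamma\le1$. Suppose $\varphi(E)\in E$ is defined for sets of one or two points and satisfies $d(\varphi(E),\varphi(E'))\le\kappa H^\gamma(E,E')$. Then $\varphi$ extends to a selection $s$ of all nonempty compact subsets with*
$$d(s(K),s(K'))\le C\omega\big(\omega(H(K,K'))\big).$$
*In particular, every Lipschitz weak selection has a Lipschitz extension to the compact sets.*

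*Proof.* For $x\ne y$, put $x\to y$ if $\varphi(\{x,y\})=x$. Since $H(\{x,y\},\{y,z\})\le d(x,z)$, condition (2) holds. Apply Theorem 3.2. $\square$

## 4 The sharpness of the exponents

We first show that the loss in the exponent for $\lambda$ is unavoidable.

**Theorem 4.1** *Let $0<\delta_2\le1$, $\beta>\delta_2$ and $\gamma=\delta_2/\beta$. There are a compact set $X\subset\mathbb R^2$ containing $0$ and a function $f$, independent of $\mu$ and satisfying $(M_1)$ and conditions* (ii), (iii) *of Theorem 3.1, with the following property.*

*Let $\Lambda$ be the family of nonempty subsets of $X$ with at most three points, with the metric $H$, and let $K(\lambda)=\lambda$. For every extension $\widehat S$ of $S$ there are $\lambda_n\ne\lambda_n'$, both tending to $\{0\}$, such that*
$$H\big(\widehat S(\lambda_n),\widehat S(\lambda_n')\big)\ge\tfrac12H^{\gamma^2}(\lambda_n,\lambda_n').$$

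*Proof. Step 1. One block.* For small $t>0$ put
$$m=\lceil t^{\gamma-1}\rceil,\qquad N=2\lceil t^{\gamma^2-1}\rceil,\qquad D=Nt.$$
Then $N>4m$, $t^\gamma\le mt\le2t^\gamma$ and $2t^{\gamma^2}\le D\le4t^{\gamma^2}\le1$. Take an equilateral triangle with side $D$ and vertices $v_i$, $i\in\mathbb Z_3$. Put
$$P_i=\Big\{v_i+\frac kN(v_{i+1}-v_i):k=m,\dots,N-m\Big\}.$$
Within $P_i$, a point with smaller $k$ beats a point with larger $k$. Points of $P_i$ beat points of $P_{i+1}$, with one exception: the first point of $P_{i+1}$ beats the last point of $P_i$. The exceptional arcs have length $mt$.

We check (2) with $\kappa=4$. Let $x\to y\to z$.

- If $x,z$ lie on different sides, then $d(x,z)\ge mt\ge t^\gamma$, so $d(x,y)\le D\le4d^\gamma(x,z)$.
- If all three points lie on one side, then $d(x,y)\le d(x,z)$.
- If only $x,z$ lie on the same side, one of the two arcs is exceptional. As $d(x,z)\ge t$, we get $d(x,y)\le mt+d(x,z)\le3d^\gamma(x,z)$.

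*Step 2. The space.* Take a sequence of blocks with side lengths $D_1\le1/20$ and $D_{n+1}\le D_n/10$. Place the $n$th block in the disc of radius $D_n$ about $(10D_n,0)$. Let $X$ consist of all blocks and $0$. Earlier blocks beat later ones, and every other point beats $0$.

Let $x\to y\to z$. If $x,z$ belong to one block, so does $y$. Otherwise, with $x$ in the $n$th block, we have $d(x,z)\ge7D_n$ and $d(x,y)\le13D_n$. Thus (2) holds on $X$ with $\kappa=4$. Define $f$ by Proposition 2.1(ii).

*Step 3. A jump in each block.* Let $c_i\in P_i$ be the midpoints of the sides. By cyclic symmetry, we may assume that $c_3\in\widehat S(\{c_1,c_2,c_3\})$. Keeping $c_3$ fixed, move $c_1$ to the last point of $P_1$ and $c_2$ to the first point of $P_2$, in steps of length $t$.

In the final set, the first point of $P_2$ is the solution. So at some step $c_3$ leaves $\widehat S$. The Hausdorff distance between the two values of $\widehat S$ at that step is at least
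$$d(c_3,P_1\cup P_2)\ge\frac{\sqrt3}{4}D\ge\frac12t^{\gamma^2}.$$
The two constraint sets are distinct and at distance at most $t$. $\square$

**Remark 4.1** The loss in Theorem 4.1 comes from the requirement to agree with $S$, and not from the space alone. Order each block linearly, listing $P_1$, $P_2$ and $P_3$ in turn. The same estimates give (2). So $X$ also carries a problem with the same $\delta_2,\beta$ which is solvable on every finite set, and whose solutions there are $\gamma$-Hölder continuous.

The exponent for $\mu$ is attained already by solvable problems.

**Example 4.1** Let $0<\delta_2\le\min\{1,\beta\}$, $0\le\theta<\beta$ and $\delta_1>0$. Take $X=\{0\}\cup\{2^{-n}:n\ge1\}$ and $K\equiv X$. Let $M$ be the same set with the ultrametric
$$d(\mu,\mu')=\max\{\mu,\mu'\}^{(\beta-\theta)/\delta_1}\qquad(\mu\ne\mu').$$
Let $T_\mu$ be the linear order which puts $\mu$ first and the other points in increasing order. If $x\to y\to z$, then $|x-y|\le\max\{x,z\}\le2|x-z|$. So Proposition 2.1(ii) defines $f(\cdot,\cdot,\mu)$.

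The orders $T_\mu$ and $T_{\mu'}$ differ only within $[0,\max\{\mu,\mu'\}]$. Hence condition (i) of Theorem 3.1 holds with $n_1=1$. Finally, $S(\mu)=\{\mu\}$, and therefore
$$H(S(\mu),S(0))=d^{\delta_1/(\beta-\theta)}(\mu,0).$$

**Remark 4.2** For $\gamma<1$, estimate (7) cannot be obtained from the set of kings, or from any other extension that is invariant under isomorphisms of tournaments. Take three points with $d(a,b)=\varepsilon<1$ and $d(a,c)=d(b,c)=\varepsilon^\gamma$, and let $a\to c\to b$. Both orientations of $\{a,b\}$ give $(1.\gamma)$-tournaments, at distance $\Delta=\varepsilon$. One has the winner $a$. The other is a cycle, on which an invariant rule returns all three points. Such a rule therefore moves by $\varepsilon^\gamma$.

## 5 Conclusion

For quasi-monotone, Hölder strongly pseudo-monotone problems with Hölder continuous data, compact constraints and $\delta_2\le\beta$, the solution mapping has a feasible Hölder extension to all parameters. The extension keeps the exponent for the bifunction and multiplies the exponent for the constraints by $\delta_2/\beta$. We proved this factor optimal for Lipschitz constraint mappings when $\delta_2\le1$ and $\delta_2<\beta$, and we do not claim optimality for other values of $\alpha$. It would be interesting to characterize the strongly monotone problems without quasi-monotonicity that admit such an extension.
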